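\documentclass[11pt,reqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\G}{\mathbf{G}}

\title{An elementary proof of the critical limit law\\ in the Sepp\"al\"ainen--Johansson model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In the Sepp\"al\"ainen--Johansson model with Bernoulli$(1/2)$ weights, the probability that the passage time to $(n,n)$ is at least a fixed integer $a\ge1$ converges to an $a\times a$ determinant. This limit is also the probability that an $a\times a$ GUE matrix is negative definite. We prove this theorem, in the form stated by Rahman, from the definition of the model. An induction that reveals one edge at a time gives an exact determinant, and a three-term recurrence reduces its asymptotics to the classical limit theorems for coin tossing. The same determinant gives the finite-dimensional limits across the critical window.
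\end{abstract}

\section{Introduction}\label{sec:intro}

Sepp\"al\"ainen's model of first-passage percolation \cite{Sep} lives on $\Z^2$, with edges directed up and to the right. Its weights are as follows.
\begin{itemize}
\item Vertical edges cost nothing.
\item The edge $(i,j)\to(i+1,j)$ costs $B_{i,j}$, where the $B_{i,j}$ are independent and uniform on $\{0,1\}$.
\end{itemize}
For $m,n\ge0$, let $F(m,n)$ be the least total cost of a directed path from $(0,0)$ to $(m,n)$.

Sepp\"al\"ainen showed that $F(\lfloor\rho n\rfloor,n)/n$ tends to $0$ for $\rho\le1$ and to $(\sqrt\rho-1)^2/2$ for $\rho\ge1$. Johansson \cite{Jo01} found Tracy--Widom fluctuations for $\rho>1$. This note concerns the critical direction $\rho=1$, where $F(n,n)$ converges in law without centring or scaling. Rahman \cite{Rah} expresses the limit as a Fredholm determinant and through the largest eigenvalue of the Gaussian Unitary Ensemble (GUE). Our purpose is to give a simpler proof.

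Several routes to this limit law are known. Rahman identifies $F$ with the lowest of a family of non-colliding walks \cite{KOR}, quotes a double contour integral for their correlation kernel \cite{BF,DNV}, and analyses it by steepest descent. Earlier, Gravner, Tracy and Widom \cite[Section 3.2]{GTW} had obtained a finite determinant in the critical regime of an equivalent growth model. They used dual RSK, Gessel's theorem and the Borodin--Okounkov identity. Betea, Nazarov, Nikitin and Scrimshaw \cite[Theorems 1.7 and 1.9]{BNNS} generalised that result using free fermions, and matched it with the discrete Hermite kernel. The duality between this kernel and the GUE is due to Borodin and Olshanski \cite{BO}.

Ransford, Vet\H{o} and Vir\'ag \cite{RVV} obtain the whole critical scaling limit from the Brownian web. They also show that the level lines of $F$ form a geometric PushTASEP, which is geometric last-passage percolation after a shift. From there one can reach the GUE through the invariance principle of \cite{GW} and the identity between Brownian last-passage times and largest eigenvalues \cite{Bar,GTW,War}.

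The work closest to ours is Johansson's treatment of geometric last-passage percolation without RSK \cite{Jo10}. He writes the transition probability for a whole row as a determinant, proves a convolution identity for such determinants by repeated summation by parts, and then sums over final configurations to obtain a distribution function.

We replace those three steps, and the change of model, by one short induction on the distribution function itself. Instead of the event $F(v)\ge a$, consider
\[
F(v_1)\ge1,\quad F(v_2)\ge2,\quad\ldots,\quad F(v_a)\ge a,
\]
where $v_1,\ldots,v_a$ lie along a down-right staircase. Revealing a single edge moves one suitably chosen point a step left or a step down, so the probability of this event obeys Pascal's rule. If two points coincide, one of the constraints is redundant, and this matches a row operation in a determinant. The entries of that determinant satisfy a three-term recurrence, so only two of them need an asymptotic evaluation, and both are classical. No RSK, non-colliding walks, determinantal processes, Brownian motion or steepest descent are needed.

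\section{Results}\label{sec:results}

For integers $x,y\ge0$ let
\begin{equation}\label{eqn:J}
J(x,y)=\frac1{(2\pi\ii)^2}\int_{d+\ii\R}dz_1\oint_{|z_0|=1}dz_0\;
e^{(z_1^2-z_0^2)/2}\,\frac{z_1^y}{z_0^{x+1}}\,\frac1{z_1-z_0},
\end{equation}
with $d>1$, the line traversed upwards and the circle counter-clockwise. Let $\chi_{[0,a)}$ be the projection of $\ell^2(\Z)$ onto the coordinates $0\le x<a$. The determinant below therefore has size $a\times a$, and is $1$ if $a\le0$.

\begin{theorem}[{\cite[Theorem 1]{Rah}}]\label{thm:main}
For every $a\in\Z$,
\[
\lim_{n\to\infty}\Prob(F(n,n)\ge a)=\det(I-\chi_{[0,a)}J\chi_{[0,a)}).
\]
One minus the right-hand side is a cumulative distribution function of $a\in\Z$.
\end{theorem}

Let $W$ be an infinite matrix of independent standard complex Gaussians. Write $\G_{a\times a}$ for the top-left $a\times a$ corner of $(W+W^*)/\sqrt2$, which is a GUE matrix.

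\begin{corollary}[{\cite[Corollary 2]{Rah}}]\label{cor:main}
For $a\ge1$, the limit in Theorem \ref{thm:main} equals $\Prob(\lambda_{\max}(\G_{a\times a})\le0)$.
\end{corollary}

These two statements are proved in Sections \ref{sec:prel} and \ref{sec:main}. Since the induction handles several points at once, it also leads to Rahman's two theorems on the process
\[
\mathcal F_n(t)=F(n+\lfloor\sqrt{2n}\,t\rfloor,n),
\]
which is defined for each $t\in\R$ once $n$ is large.

\begin{theorem}[{\cite[Theorem 3]{Rah}}]\label{thm:process}
Fix real $t_1<\cdots<t_k$ and integers $a_1,\ldots,a_k$, and put $X=\{(x,t_l):1\le l\le k,\ x\in\Z,\ 0\le x<a_l\}$. Then
\[
\lim_{n\to\infty}\Prob(\mathcal F_n(t_l)\ge a_l,\ 1\le l\le k)=\det(I-\mathcal K)_{\ell^2(X)},
\]
where, with the contours of \eqref{eqn:J},
\[
\mathcal K(x,s;y,t)=-\ind{s>t,\,x\ge y}\frac{(s-t)^{x-y}}{(x-y)!}
+\frac1{(2\pi\ii)^2}\int dz_1\oint dz_0\;
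\frac{e^{z_1^2/2-tz_1}}{e^{z_0^2/2-sz_0}}\,\frac{z_1^y}{z_0^{x+1}}\,\frac1{z_1-z_0}.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 5]{Rah}}]\label{thm:minors}
For fixed real $t_1,\ldots,t_k$ and positive integers $a_1,\ldots,a_k$,
\[
\lim_{n\to\infty}\Prob(\mathcal F_n(t_l)\ge a_l,\ 1\le l\le k)
=\Prob(\lambda_{\max}(\G_{a_l\times a_l})\le t_l,\ 1\le l\le k).
\]
\end{theorem}

The proofs of Theorems \ref{thm:main} and \ref{thm:process} use nothing from random matrix theory. For Corollary \ref{cor:main} we quote the eigenvalue density of the GUE, and for Theorem \ref{thm:minors} the joint eigenvalue density of its corners.

\section{Preliminaries}\label{sec:prel}

Extend $F$ to the row $n=-1$ by $F(m,-1)=m$. Then $F(0,n)=0$, and considering the last step of a path gives
\begin{equation}\label{eqn:DP}
F(m,n)=\min\{F(m-1,n)+B_{m-1,n},\ F(m,n-1)\},\qquad m\ge1,\ n\ge0.
\end{equation}
We also have
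\begin{equation}\label{eqn:mono}
F(m-1,n)\le F(m,n)\le F(m-1,n)+1,\qquad m\ge1,\ n\ge-1.
\end{equation}
This is clear for $n=-1$. For $n\ge0$, the upper bound follows from \eqref{eqn:DP}. For the lower bound, follow a path to $(m,n)$ until it reaches column $m-1$, and then go up at no cost.

For integers $r\in\Z$, $m\ge0$ and $n\ge-1$, define the Taylor coefficient
\begin{equation}\label{eqn:f}
f_r(m,n)=[z^{m-1}]\,\frac{(1-z)^{r-1}}{(2-z)^{n+1}}.
\end{equation}
In particular $f_r(0,n)=0$. Multiplying the series by $1-z$, or by $2-z$, shows that for $m\ge1$,
\begin{align}
f_r(m,n)-f_{r+1}(m,n)&=f_r(m-1,n), && n\ge-1,\label{eqn:diff}\\
f_r(m,n)&=\tfrac12f_r(m-1,n)+\tfrac12f_r(m,n-1), && n\ge0.\label{eqn:pascal}
\end{align}

Call a sequence $\mathbf v$ of lattice points $v_i=(m_i,n_i)$, $1\le i\le a$, a \emph{staircase} if
\[
0\le m_1\le\cdots\le m_a\qquad\text{and}\qquad n_1\ge\cdots\ge n_a\ge-1 .
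\]
Points may be repeated.

\begin{proposition}\label{prop:exact}
For every staircase,
\[
\Prob(F(v_i)\ge i,\ 1\le i\le a)=\det\bigl[f_{i-j}(v_i)\bigr]_{i,j=1}^a.
\]
\end{proposition}

\begin{proof}
Denote the event by $E(\mathbf v)$ and the determinant by $D(\mathbf v)$. We fix $a$ and use induction on $\sum_i(m_i+n_i)$, which is at least $-a$. If $m_1=0$, the event is empty and the first row of the matrix is zero.

Suppose $m_1\ge1$. Let $i$ be the largest index such that $n_1=\cdots=n_i$ and $m_1<\cdots<m_i$. Let $\mathbf v^{\leftarrow}$ and $\mathbf v^{\downarrow}$ be obtained by moving $v_i$ one step left and one step down, respectively. Then $\mathbf v^{\leftarrow}$ is a staircase. By the maximality of $i$, one of three cases occurs.

\emph{Case 1: $i<a$ and $v_{i+1}=v_i$.} By \eqref{eqn:mono}, the constraint $F(v_{i+1})\ge i+1$ implies both $F(v_i)\ge i$ and $F(m_i-1,n_i)\ge i$. Hence $E(\mathbf v)=E(\mathbf v^{\leftarrow})$. Subtracting row $i+1$ from row $i$ and using \eqref{eqn:diff} gives $D(\mathbf v)=D(\mathbf v^{\leftarrow})$. The induction hypothesis finishes this case.

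\emph{Case 2: $n_i\ge0$, and $n_l<n_i$ for all $l>i$.} Now $\mathbf v^{\downarrow}$ is also a staircase. Let $B$ be the weight of the horizontal edge entering $v_i$. Each point of $\mathbf v^{\leftarrow}$ or $\mathbf v^{\downarrow}$ is strictly to the left of $v_i$ or strictly below it, so no path to such a point uses this edge. Thus $B$ is independent of $E(\mathbf v^{\leftarrow})$ and of $E(\mathbf v^{\downarrow})$.

If $B=0$, then $F(v_i)=F(m_i-1,n_i)$ by \eqref{eqn:DP} and \eqref{eqn:mono}. So $E(\mathbf v)$ occurs exactly when $E(\mathbf v^{\leftarrow})$ does.

If $B=1$, note that the constraint at $v_{i-1}$ forces $F(m_i-1,n_i)\ge i-1$ by \eqref{eqn:mono}; for $i=1$ this inequality is automatic. The first term of the minimum in \eqref{eqn:DP} is then at least $i$. So $E(\mathbf v)$ occurs exactly when $E(\mathbf v^{\downarrow})$ does. Therefore
\[
\Prob(E(\mathbf v))=\tfrac12\Prob(E(\mathbf v^{\leftarrow}))+\tfrac12\Prob(E(\mathbf v^{\downarrow}))
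=\tfrac12D(\mathbf v^{\leftarrow})+\tfrac12D(\mathbf v^{\downarrow})=D(\mathbf v),
\]
by the induction hypothesis and \eqref{eqn:pascal} applied in row $i$.

\emph{Case 3: $i=a$ and $n_a=-1$.} Here $v_l=(m_l,-1)$ with $m_l\ge l$ for every $l$, so the event is certain. By \eqref{eqn:f}, $f_0(m_l,-1)=1$ and $f_r(m_l,-1)=0$ for $1\le r<m_l$. The matrix is thus upper triangular with unit diagonal, and $D(\mathbf v)=1$.
\end{proof}

Formulas of this type are well known, and our contribution is the proof. When all the $v_i$ coincide, the proposition corresponds to \cite[Theorem 2.2]{Jo10} under the change of model mentioned in the Introduction; see also \cite{Yel}. Determinants for TASEP in which each particle has its own time appear in \cite{PPS}. The idea of checking a free equation and a boundary condition on a determinant comes from Sch\"utz \cite{Sch}. A similar scheme is applied to expectations of observables in \cite{BCS}.

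We finish with some standard notation. Let $w(t)=e^{-t^2/2}/\sqrt{2\pi}$ and $\Phi(t)=\int_{-\infty}^tw$. Write $\Phi^{(r)}$ for the $r$th derivative of $\Phi$ if $r\ge0$, and for its $|r|$-fold integral from $-\infty$ if $r<0$. All these functions decay faster than any power at $-\infty$. The monic Hermite polynomials $H_x$ satisfy
\begin{equation}\label{eqn:hermite}
\psi_y:=H_yw=(-1)^yw^{(y)},\qquad
e^{uz-z^2/2}=\sum_{x\ge0}\frac{H_x(u)}{x!}z^x,\qquad
\int_\R\frac{H_x}{x!}\,\psi_y=\ind{x=y}.
\end{equation}
Since $\psi_y=(-1)^y\Phi^{(y+1)}$, integrating by parts $x$ times gives
\begin{equation}\label{eqn:parts}
\int_{-\infty}^0\frac{\lambda^x}{x!}\,\psi_y(t+\lambda)\,d\lambda=(-1)^{x+y}\,\Phi^{(y-x)}(t),\qquad x,y\ge0.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first find the limits of the entries in Proposition \ref{prop:exact}. Put $\sigma=\sqrt{2n}$.

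\begin{lemma}\label{lem:limit}
If $n\to\infty$ and $(m-n)/\sigma\to t\in\R$, then $\sigma^rf_r(m,n)\to\Phi^{(r)}(t)$ for each $r\in\Z$.
\end{lemma}

\begin{proof}
Write $g_r=\sigma^rf_r(m,n)$. The function $(2-z)^{-n-1}$ is the generating function of a sum $S$ of $n+1$ independent geometric variables of mean $1$ and variance $2$. The central limit theorem and the local de Moivre--Laplace theorem give, respectively,
\[
g_0=\Prob(S\le m-1)\to\Phi(t),\qquad g_1=\sigma\,2^{-m-n}\binom{m+n-1}{n}\to w(t).
\]

With $u=1-z$, direct differentiation gives
\[
\frac{d}{dz}\,\frac{u^{r-1}}{z^{m-1}(2-z)^{n}}
=-\frac{(m+n-r)\,u^{r}+(m-n-1)\,u^{r-1}+(r-1)\,u^{r-2}}{z^m(2-z)^{n+1}}.
\]
A derivative has no residue at $z=0$. Taking the residue on the right and multiplying by $\sigma^{r-1}$, we obtain
\begin{equation}\label{eqn:rec}
\frac{m+n-r}{\sigma^2}\,g_{r+1}+\frac{m-n-1}{\sigma}\,g_r+(r-1)\,g_{r-1}=0,\qquad r\in\Z.
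\end{equation}
The first two coefficients tend to $1$ and $t$. The proposed limits satisfy the limiting recurrence
\[
\Phi^{(r+1)}(t)+t\,\Phi^{(r)}(t)+(r-1)\,\Phi^{(r-1)}(t)=0,\qquad r\in\Z.
\]
Indeed, for $r=1$ this says $w'+tw=0$; differentiation raises $r$ by one, and integration from $-\infty$ lowers it by one.

Now solve \eqref{eqn:rec} for $g_{r+1}$ when $r\ge1$, and for $g_{r-1}$ when $r\le0$, where $r-1\ne0$. Convergence passes by induction from $g_0$ and $g_1$ to every $g_r$.
\end{proof}

Multiplying the $(i,j)$ entry of a matrix by $\sigma^{i-j}$ preserves its determinant. So Proposition \ref{prop:exact} and Lemma \ref{lem:limit} show that, for fixed $a\ge1$ and $s_1\le\cdots\le s_a$,
\begin{equation}\label{eqn:limit}
\lim_{n\to\infty}\Prob(\mathcal F_n(s_i)\ge i,\ 1\le i\le a)=\det\bigl[\Phi^{(i-j)}(s_i)\bigr]_{i,j=1}^a.
\end{equation}
Taking every $s_i=0$ gives
\begin{equation}\label{eqn:onepoint}
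\lim_{n\to\infty}\Prob(F(n,n)\ge a)=\det\bigl[\Phi^{(i-j)}(0)\bigr]_{i,j=1}^a.
\end{equation}

It remains to express this limit through $J$. This is a routine computation with Hermite polynomials, as in \cite{Rah} and \cite[Proposition 2.3]{Jo10}. For real $u$ we have
\begin{equation}\label{eqn:contours}
\frac1{2\pi\ii}\oint_{|z|=1}e^{uz-z^2/2}\frac{dz}{z^{x+1}}=\frac{H_x(u)}{x!},\qquad
\frac1{2\pi\ii}\int_{d+\ii\R}e^{z^2/2-uz}z^y\,dz=\psi_y(u).
\end{equation}
The first identity is the generating function in \eqref{eqn:hermite}. The second is a Gaussian integral for $y=0$, and follows for other $y$ by differentiating in $u$.

Insert $(z_1-z_0)^{-1}=\int_0^\infty e^{-\lambda(z_1-z_0)}d\lambda$ in \eqref{eqn:J}. The triple integral converges absolutely because $\Re(z_1-z_0)\ge d-1>0$, so \eqref{eqn:contours} gives $J(x,y)=\int_0^\infty H_x\psi_y/x!$. By orthogonality,
\begin{equation}\label{eqn:gram}
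(I-J)(x,y)=\int_{-\infty}^0\frac{H_x(\lambda)}{x!}\,\psi_y(\lambda)\,d\lambda,\qquad 0\le x,y<a.
\end{equation}
Adding multiples of earlier rows to later rows replaces $H_x(\lambda)$ by $\lambda^x$. By \eqref{eqn:parts} the entries become $(-1)^{x+y}\Phi^{(y-x)}(0)$. The signs cancel in the determinant, which therefore equals \eqref{eqn:onepoint}. This proves the limit formula for $a\ge1$. For $a\le0$ both sides are $1$.

The limit is non-increasing in $a$ because the probabilities are. Moreover, \eqref{eqn:gram} is conjugate by a diagonal matrix to the Gram matrix of the functions $H_x/\sqrt{x!}$ in $L^2((-\infty,0],w)$. Its diagonal entries are $1/2$, since $H_x^2w$ is even. By Hadamard's inequality the determinant is at most $2^{-a}$, so it tends to $0$ as $a\to\infty$. Theorem \ref{thm:main} follows. \qed

\begin{proof}[Proof of Corollary \ref{cor:main}]
We argue as in \cite{Rah}. Let $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)=\det[H_{i-1}(\lambda_j)]_{i,j=1}^a$. Andr\'eief's identity
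\[
\det\Bigl[\int p_iq_j\Bigr]_{i,j=1}^a=\int_{\lambda_1<\cdots<\lambda_a}\det[p_i(\lambda_j)]\det[q_i(\lambda_j)]\,d\lambda
\]
turns the determinant of \eqref{eqn:gram} into the integral of
\begin{equation}\label{eqn:GUE}
\frac{\Delta(\lambda)^2}{0!\,1!\cdots(a-1)!}\prod_{j=1}^aw(\lambda_j)
\end{equation}
over $\lambda_1<\cdots<\lambda_a\le0$. The function \eqref{eqn:GUE} is the density of the ordered eigenvalues of $\G_{a\times a}$ \cite{For}.
\end{proof}

\section{Proof of Theorem \ref{thm:process}}\label{sec:process}

Both sides are $1$ if $X$ is empty, so let $a=\max_la_l\ge1$. For $0\le x<a$ put
\begin{equation}\label{eqn:tau}
\tau_x=\min\{t_l:a_l>x\},\qquad\text{so that}\quad\tau_0\le\cdots\le\tau_{a-1}.
\end{equation}
As $\mathcal F_n$ is non-decreasing, the event in the theorem is $\{\mathcal F_n(\tau_x)\ge x+1,\ 0\le x<a\}$. By \eqref{eqn:limit}, all we need is the matrix identity
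\begin{equation}\label{eqn:reduce}
\det(I-\mathcal K)_{\ell^2(X)}=\det\bigl[\Phi^{(y-x)}(\tau_y)\bigr]_{x,y=0}^{a-1}.
\end{equation}
We prove it by adapting the elimination that Rahman \cite[Section 6]{Rah} carries out when $a_l=l$.

By \eqref{eqn:contours}, the double integral in $\mathcal K$ equals $\int_0^\infty H_x(s+\lambda)\psi_y(t+\lambda)\,d\lambda/x!$. The generating function and orthogonality in \eqref{eqn:hermite} give
\[
\int_\R\frac{H_x(s+\lambda)}{x!}\,\psi_y(t+\lambda)\,d\lambda=\ind{x\ge y}\frac{(s-t)^{x-y}}{(x-y)!},
\]
which is $\ind{x=y}$ when $s=t$. Hence
\[
(I-\mathcal K)(x,s;y,t)=\int_\R\bigl(\ind{t\le s}-\ind{\lambda>0}\bigr)\frac{H_x(s+\lambda)}{x!}\,\psi_y(t+\lambda)\,d\lambda.
\]
Row operations among the rows with a given $s$ replace $H_x(s+\lambda)$ by $\lambda^x$. The entries become
\begin{equation}\label{eqn:entries}
\ind{t\le s}\,b(x;y,t)-\int_0^\infty\frac{\lambda^x}{x!}\psi_y(t+\lambda)\,d\lambda,
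\qquad b(x;y,t)=\int_\R\frac{\lambda^x}{x!}\psi_y(t+\lambda)\,d\lambda.
\end{equation}
By orthogonality, $b(x;y,t)$ is $0$ for $y>x$ and $1$ for $y=x$.

Call $(x,s)\in X$ \emph{early} if $s=\tau_x$ and \emph{late} otherwise. For a late index, let $s'<s$ be the largest time with $(x,s')\in X$. Subtract row $(x,s')$ from row $(x,s)$, working in decreasing order of $s$. The late row now has entries $\ind{s'<t\le s}\,b(x;y,t)$.

Such an entry can be non-zero only if $y\le x$ and $s'<t\le s$. In that case $(y,s')\in X$, so the column $(y,t)$ is late. If also $y=x$, then $t=s$ and the entry is $1$. Thus the late rows vanish on the early columns, and the late block is triangular with unit diagonal when ordered by $x$.

The determinant is therefore that of the early block, whose entries are \eqref{eqn:entries} with $s=\tau_x$ and $t=\tau_y$. There the indicator can be dropped, because $\tau_y>\tau_x$ implies $y>x$ and hence $b=0$. By \eqref{eqn:parts} these entries equal $(-1)^{x+y}\Phi^{(y-x)}(\tau_y)$, which proves \eqref{eqn:reduce}. \qed

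\section{Proof of Theorem \ref{thm:minors}}\label{sec:minors}

The sequence $\lambda_{\max}(\G_{i\times i})$ is non-decreasing, so the reduction to the times \eqref{eqn:tau} applies to both events in the theorem. By \eqref{eqn:limit}, it suffices to show that for $s_1\le\cdots\le s_a$,
\begin{equation}\label{eqn:minors}
\Prob(\lambda_{\max}(\G_{i\times i})\le s_i,\ 1\le i\le a)=\det\bigl[\Phi^{(i-j)}(s_i)\bigr]_{i,j=1}^a.
\end{equation}
This identity is known from \cite{Bar,War}. We check it by integrating over interlacing arrays, in the manner of \cite{War}.

We quote the following fact \cite{Bar}. Given the spectrum $\lambda_1<\cdots<\lambda_a$ of $\G_{a\times a}$, the spectra of the smaller corners are uniform on the set of interlacing arrays with top row $\lambda$. This set has volume $\Delta(\lambda)/(0!\cdots(a-1)!)$. By \eqref{eqn:GUE} and \eqref{eqn:hermite}, the whole array then has density
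\[
\Delta(\lambda)\prod_jw(\lambda_j)=\det\bigl[w^{(a-i)}(\lambda_j)\bigr]_{i,j=1}^a.
\]

For $\lambda_1<\cdots<\lambda_p$, let $V_p(\lambda)$ be the volume of the arrays with top row $\lambda$ whose row of length $i$ is bounded above by $s_i$ for every $i\le p$. We claim that
\[
V_p(\lambda)=\det[c_{i,j}]_{i,j=1}^p,\qquad c_{i,j}=\ind{\lambda_j\le s_i}\frac{(s_i-\lambda_j)^{p-i}}{(p-i)!}.
\]
For $p=1$ both sides are $\ind{\lambda_1\le s_1}$. For $p>1$, integrating $V_{p-1}(\mu)$ over $\mu_j\in[\lambda_j,\lambda_{j+1}]$, one column at a time, gives
\[
V_p(\lambda)=\ind{\lambda_p\le s_p}\det[c_{i,j}-c_{i,j+1}]_{i,j=1}^{p-1}.
\]
If $\lambda_p>s_p$, the last column of $c$ vanishes. Otherwise the last row of $c$ consists of ones, and subtracting adjacent columns reduces $\det c$ to the displayed determinant. This proves the claim.

Finally, integrate $V_a$ against the density above. By Andr\'eief's identity, the probability in \eqref{eqn:minors} is the determinant with entries
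\[
\int_{-\infty}^{s_i}\frac{(s_i-\lambda)^{a-i}}{(a-i)!}\,w^{(a-j)}(\lambda)\,d\lambda.
\]
These equal $\Phi^{(i-j)}(s_i)$ by \eqref{eqn:parts}. \qed

\end{document}
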